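# Peak voltage amplification in passive dendritic trees induced by charge relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a classical passive dendrite, the voltage never exceeds the largest voltage applied to it. We ask by how much this maximum principle can fail in the cable equation of Lazarevich and Kazantsev, in which excess charge relaxes over $\gamma$ membrane time constants. We consider arbitrary finite trees with a uniform membrane, initially at rest and driven by voltages bounded by one. We determine the largest possible mean voltage on a patch holding at least a fraction $1/R$ of the membrane, asymptotically as $R\to\infty$ and uniformly in $0<\gamma\le1$. For fixed $\gamma$ it equals $(0.557\ldots+o(1))(\gamma^2\ln R)^{1/12}$. Thus the peak gain is unbounded although every sinusoid is attenuated, but it grows extremely slowly with the size of the tree.

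---

Passive cable theory describes a dendrite as a branched conductor in which voltage diffuses and leaks away [1,2]. One of its consequences holds for every morphology. If a tree starts at rest and the voltages imposed at its input sites stay between $-1$ and $1$, then so does the voltage everywhere else.

Lazarevich and Kazantsev [3] included the excess charge that accumulates near ion channels. In electrotonic units their equation reads

$$V_T+V=V_{XX}+\gamma\,(V_{TXX}-V_{TT}),\tag{1}$$

where $\gamma$ is the ratio of the charge relaxation time to the membrane time constant. For a uniform cable they found a band of damped travelling waves. They also observed that classical solutions satisfy Eq. (1) approximately when $\gamma$ is small. The membrane in this model is a limiting case of Koch's quasi-active membrane [4], for which Coombes et al. [5] showed how to compute the response of a given tree. Its distinctive feature is that the entire channel current is delayed, so that no instantaneous leak remains.

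Less is known about what such a membrane can do over all possible trees. Henrot and Privat [6] minimized attenuation over the shapes of an unbranched classical fibre. In statistical physics, uncertainty relations bound the variance of a first-passage time from below in terms of entropy production [7,8]. These relations are relevant here because dendritic delays are first-passage times, but a variance bound is too weak to determine the peak response to an arbitrary waveform. To our knowledge, the failure of the maximum principle for Eq. (1) has not been quantified.

In this Letter we find the largest peak gain allowed by Eq. (1), over all morphologies and all bounded inputs. The answer is asymptotically exact when the ratio $R$ of the total membrane area to the recorded area is large, and it then depends only on $\gamma^2\ln R$. The main step describes the whole distribution of delays: on each time scale it is close in total variation to a positive mixture of Gaussians with relative variance $2/\ln R$. Geometrically tapered cables show that the resulting bound is sharp.

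We begin with the model. A *network* is a finite connected graph of cylinders with arbitrary lengths and radii $r$. Loops are permitted, although the extremal examples will be trees. Equation (1) holds on each cylinder, with the same $\gamma\in(0,1]$. The membrane area is $dm\propto r^{3/2}dX$, normalized to total mass one.

On a nonempty set of input vertices $b$ we impose smooth voltages with $|U_b(T)|\le1$. At every other vertex, $V$ is continuous and the axial currents $r^{3/2}V_X$ balance, so free ends are sealed. The inputs and the solution vanish for $T\le0$. The output is the mean voltage over a measurable patch $\Pi$,

$$\langle\rho,V\rangle=\int\rho V\,dm,\qquad \rho=\mathbf 1_\Pi/m(\Pi).$$

Let $G(\gamma,R)$ be the supremum of the output over all networks, inputs, times and patches with $m(\Pi)\ge1/R$. We write

$$\Lambda=\ln R,\qquad \nu=\gamma^2\Lambda,\qquad S=(1+\nu)^{1/3}.$$

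The symbol $\|\cdot\|$ denotes the $L^1$ or total variation norm on the line, and $g_{\sigma^2}$ is the centred Gaussian density of variance $\sigma^2$. Constants $C$ and terms $o(1)$ are uniform in the network and in $\gamma$.

To separate the morphology from the membrane, let $A=-\partial_X^2$ with the vertex conditions above and zero values at the inputs. This operator is self-adjoint and strictly positive in $L^2(m)$. Put $p_t=e^{-tA}\rho$, so that $0\le p_t\le R$. Let $\chi_b(Y)$ solve $\chi''=Y\chi$ with value $1$ at $b$ and $0$ at the other inputs. Then $\chi_b(Y)=A(A+Y)^{-1}\chi_b(0)$ and $\sum_b\chi_b(0)=1$.

The *delay density* $f_b(t)=\langle Ap_t,\chi_b(0)\rangle$ is the flux of $p_t$ out through $b$. It satisfies

$$f_b\ge0,\qquad \sum_b\|f_b\|=\int\rho\,dm,\qquad \hat f_b(Y)=\langle\rho,\chi_b(Y)\rangle,$$

where the hat denotes the Laplace transform. Transforming Eq. (1) gives $\hat V''=Y\hat V$ with

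$$Y=s+W,\qquad W=\frac1{1+\gamma s}.\tag{2}$$

The output is therefore $\sum_bh_b*U_b$, where $\hat h_b(s)=\hat f_b(Y)$. Since $\operatorname{Re}Y>0$ for imaginary $s$, we have $\sum_b|\hat h_b(s)|<1$ there. Every steady sinusoid is attenuated.

The peak gain, however, is $\sum_b\|h_b\|$. To express it, define on $u\ge0$

$$\kappa_t=\delta_0-e^{-u}\sqrt{t/u}\,J_1(2\sqrt{tu})\,du,\qquad k_t(u)=e^{-u}J_0(2\sqrt{tu}).$$

Their transforms are $e^{-t/(1+s)}$ and $e^{-t/(1+s)}/(1+s)$. Hence $\partial_t\kappa_t=-k_t$ and $\kappa_t=k_t+\partial_uk_t$ as distributions. The bounds $|J_0(z)|,|J_1(z)|\le\min(1,Cz^{-1/2})$ give

$$\|\kappa_t\|\le1+Ct^{1/4},\qquad \|k_t\|\le Ct^{-1/4},\qquad \|\kappa_t-\kappa_{t'}\|\le|t-t'|.\tag{3}$$

This kernel and its $t^{1/4}$ growth are known from the theory of inverses of semigroup generators [9,10]. If $\kappa_t^\gamma$ is the image of $\kappa_t$ under $u\mapsto\gamma u$, then

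$$h_b=\mathcal Kf_b,\qquad \mathcal Kf=\int f(t)\,\kappa_t^\gamma(\cdot-t)\,dt.\tag{4}$$

A long, sharply defined delay thus turns an impulse into a chirp. A matched input is compressed into a high peak, as in chirp radar [11], while any spread of the delays smooths the chirp away. The competition is described by

$$\Phi(\nu)=\sup_{\tau>0}\Phi(\nu,\tau),\qquad \Phi(\nu,\tau)=\|g_{2\tau^2/\nu}*\kappa_\tau\|.$$

Our main result is the following. *As $R\to\infty$, uniformly in $0<\gamma\le1$,*

$$G(\gamma,R)=(1+o(1))\,\Phi(\gamma^2\ln R).\tag{5}$$

*The same formula holds if only unbranched cables with one input are allowed. The function $\Phi$ is nondecreasing and satisfies*

$$1<\Phi(\nu)\le1+\sqrt{\nu/\pi}\quad(\nu>0),\qquad \Phi(\nu)\sim c_*\nu^{1/12}\quad(\nu\to\infty),\tag{6}$$

*where, in terms of the modified Bessel function $K_{1/4}$,*

$$c_*=\frac4{\pi^{3/2}}\max_{x>0}x^{5/12}K_{1/4}(2x)=0.557\ldots$$

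We first establish the properties of $\Phi$. It is nondecreasing because additional Gaussian smoothing cannot increase a norm. Write $g=g_{2\tau^2/\nu}$. The measure $\kappa_\tau$ has mass $e^{-\tau}$, and its density on $u>0$ is at most $\tau e^{-u}$ in modulus. Using $\|g(\cdot-u)-g\|\le u\|g'\|$ we get

$$\Phi(\nu,\tau)\le e^{-\tau}+\tau\|g'\|\le1+\sqrt{\nu/\pi}.$$

For small $\tau$ we have $\kappa_\tau=\delta_0-\tau e^{-u}du+O(\tau^2)$ in norm. At fixed $\nu$, the two smoothed terms overlap by at most $\int\min(g,\tau)\le\tau^{3/4}\int g^{1/4}=O(\tau^{3/2})$. Thus $\Phi(\nu,\tau)\ge1+\tau-O(\tau^{3/2})$, and $\Phi(\nu)>1$.

Next, Eq. (3) and $\kappa_\tau=k_\tau+\partial_uk_\tau$ imply

$$\Phi(\nu,\tau)\le\min\left\{1+C\tau^{1/4},\ C\tau^{-1/4}\left(1+\sqrt\nu/\tau\right)\right\}.\tag{7}$$

Put $\tau=(x^2\nu)^{1/3}$ and let $\nu\to\infty$. By Eq. (7), very small and very large $x$ contribute an arbitrarily small multiple of $\nu^{1/12}$. We may therefore suppose that $x$ tends to a finite positive limit. The asymptotics of $J_1$ and dominated convergence give, in norm,

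$$\tau^{-1/4}\kappa_\tau=-\pi^{-1/2}u^{-3/4}e^{-u}\cos\left(2\sqrt{\tau u}-\tfrac{3\pi}4\right)du+o(1).$$

Convolution with $g$ averages over shifts of $u$ by $x\sqrt{2/\tau}\,Z$, where $Z$ is standard normal. Such a shift changes the envelope by $o(1)$ in $L^1$, and it changes the phase by $x\sqrt{2/u}\,Z+o(1)$ at each $u>0$. Averaging over $Z$ therefore multiplies the envelope by $e^{-x^2/u}$. The modulus of the cosine averages to $2/\pi$, so

$$\nu^{-1/12}\Phi(\nu,\tau)\to\frac{2x^{1/6}}{\pi^{3/2}}\int_0^\infty u^{-3/4}e^{-u-x^2/u}du=\frac{4x^{5/12}}{\pi^{3/2}}K_{1/4}(2x).$$

This proves Eq. (6).

Equations (6) and (7) show that $C^{-1}S^{1/4}\le\Phi(\nu)\le CS^{1/4}$, and that the supremum defining $\Phi$ may be restricted to $\tau\le CS$. By Eq. (3), for $0<\epsilon<1$ we then have

$$0\le\Phi(\nu)-\Phi(\epsilon\nu)\le C\,\|g_1-g_{1/\epsilon}\|\,\Phi(\nu).\tag{8}$$

We now turn to the spread of delays. *Fix a smooth function $0\le\psi\le1$ with compact support in $(0,\infty)$. For every network, every $\rho$ with $0\le\rho\le R$ and $\int\rho\,dm\le1$, and every $t_0>0$, there are positive measures $\mu_b$ on $t_0\operatorname{supp}\psi$ such that*

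$$\sum_b\Big\|\psi(\cdot/t_0)f_b-\int g_{2\tau^2/\Lambda}(\cdot-\tau)\,\mu_b(d\tau)\Big\|=o(1)\tag{9}$$

*as $R\to\infty$, uniformly in the network, $\rho$ and $t_0$. Moreover, for large $R$,*

$$\sum_b\int_{t_0}^{2t_0}|f_b'|\,dt\le C\sqrt\Lambda/t_0.\tag{10}$$

Rescaling all electrotonic lengths rescales $t$ without changing $R$, so we take $t_0=1$. Replacing $\rho$ by $e^{-\delta A}\rho$ replaces $f_b(t)$ by $f_b(t+\delta)$. Since $\delta$ can be arbitrarily small, we may assume that $p_t$ is smooth on each closed edge for $t\ge0$. Define

$$P=p_t+\frac1\Lambda,\qquad \ell=\ln(\Lambda P),\qquad \beta=\ell',\qquad L=\ln(1+R\Lambda),\qquad \eta=\sqrt{2/L}.$$

Primes on functions of $X$ denote spatial derivatives. We have $0\le\ell\le L\sim\Lambda$ and $\partial_t\ell=\beta'+\beta^2$.

The plan is to undo a Gaussian smoothing by continuing $p_t$ to complex time, and to show that the result is nearly positive. We use a complex version of a device from proofs of uncertainty relations, in which a change of time scale is imitated by an added drift [12]. The conclusion resembles Hájek's convolution theorem in statistics [13].

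For real $\theta$ put $a=i\theta/2+\theta^2/4$, and let $\Omega=\beta'+\beta^2/2$. This potential is real, bounded and smooth in $t$. Define $\tilde p_\theta=e^{L\theta^2/4-a\ell}\,v$, where

$$\partial_tv=-Av+i\theta\Omega v,\qquad v(X,0)=\rho(X)\,e^{a\ell(X,0)-L\theta^2/4}.$$

Then $\tilde p_\theta=\rho$ at $t=0$. Let $B$ be the diffusion generated by $-A$, started at $X$ and killed at the inputs. The Feynman–Kac formula gives

$$e^{-L\theta^2/4}\,\tilde p_\theta(X,t)=\mathbb E\Big[\rho(B_t)\exp\Big(i\theta\Xi-\frac{\theta^2}4\big(L-\ell(B_t,0)+\ell(X,t)\big)\Big)\Big],\tag{11}$$

where $\Xi$ is a real functional of the path that does not depend on $\theta$. The coefficient of $-\theta^2/4$ is nonnegative. As a function of $\theta$, Eq. (11) is therefore the Fourier transform of a positive measure of mass $p_t(X)$.

We claim that for fixed $M\ge1$ and sufficiently large $R$,

$$\int\frac{|p_{te^{i\theta}}-\tilde p_\theta(\cdot,t)|^2}{P}\,dm\le\frac{C_M}\Lambda\qquad(|\theta|\le M\eta,\ t>0).\tag{12}$$

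Indeed, differentiating the definition of $\tilde p=\tilde p_\theta$ gives

$$\partial_t\tilde p=\tilde p''+i\theta(\beta\tilde p)'+\tfrac12\theta^2\beta\tilde p'+\left(a^2-\tfrac14\theta^2\right)\beta^2\tilde p.$$

Thus $w=\tilde p$ solves

$$\partial_tw=e^{i\theta}w''+j_1'+\beta j_2,\tag{13}$$

with

$$j_1=(1+i\theta-e^{i\theta})\tilde p'-i\theta(\tilde p'-\beta\tilde p),\qquad j_2=\tfrac12\theta^2(\tilde p'-\beta\tilde p)+\left(\tfrac i4\theta^3+\tfrac1{16}\theta^4\right)\beta\tilde p.$$

The difference $w=\tilde p-p_{te^{i\theta}}$ solves Eq. (13) with the same sources and zero initial value.

We estimate both solutions with a weighted energy, in the spirit of complex-time heat-flow methods [14]. Set $\alpha=8M^2\eta^2$ and $\omega=e^{\alpha\ell}/P$, so that $1\le P\omega\le e^{16M^2}$. Put $Dw=w'-(1-\alpha)\beta w$ and

$$\mathcal N(w)=\int|w|^2\omega\,dm,\qquad \mathcal E(w)=\int\left(|Dw|^2+\alpha\beta^2|w|^2\right)\omega\,dm.$$

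We have $(w\omega)'=\omega Dw$ and $\partial_t\omega=-(1-\alpha)\omega P''/P$. Integration by parts yields

$$\frac{d\mathcal N}{dt}=\int\Big[-2\cos\theta\,|Dw|^2-\alpha(1-\alpha)\beta^2|w|^2+2\operatorname{Re}\Big\{\big((1-\alpha)(1-e^{i\theta})\beta w-j_1\big)\overline{Dw}+j_2\beta\bar w\Big\}\Big]\omega\,dm.$$

There are no vertex terms, since $w$ vanishes at the inputs while $w'$, $P'$ and $j_1$ obey the current balance elsewhere.

For large $R$ we have $\alpha\le1/2$, and by definition $\theta^2\le\alpha/8$. We apply the inequalities

$$2|\theta\beta w\,Dw|\le\tfrac12|Dw|^2+2\theta^2\beta^2|w|^2,$$

$$2|j_1Dw|\le|Dw|^2+|j_1|^2,\qquad 2|j_2\beta w|\le\tfrac\alpha8\beta^2|w|^2+\tfrac8\alpha|j_2|^2,$$

and obtain

$$\frac{d\mathcal N(w)}{dt}+\frac14\mathcal E(w)\le\int\Big(|j_1|^2+\frac8\alpha|j_2|^2\Big)\omega\,dm\le C\alpha\,\mathcal E(\tilde p).\tag{14}$$

The last step follows from the formulas for $j_1,j_2$ and from $\tilde p'-\beta\tilde p=D\tilde p-\alpha\beta\tilde p$.

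Take first $w=\tilde p$. Its initial value satisfies $\mathcal N\le e^{16M^2}$, and the right side of Eq. (14) can be absorbed once $C\alpha\le1/8$. Hence $\int_0^\infty\mathcal E(\tilde p)\,dt\le8e^{16M^2}$. Taking next $w=\tilde p-p_{te^{i\theta}}$ gives $\mathcal N(w)\le C_M\alpha$, which proves Eq. (12).

To pass from $p_t$ to its fluxes, put $\lambda=\Lambda^{2/3}$ and

$$\bar f_b(z)=\lambda\langle p_z,\chi_b(\lambda)\rangle,\qquad \bar f=\sum_b\bar f_b.$$

These averaged fluxes are bounded and analytic for $\operatorname{Re}z>0$, and nonnegative for $z>0$. The resolvent formula for $\chi_b$ gives

$$f_b=\bar f_b-\bar f_b'/\lambda,\qquad \int_0^\infty\bar f\,dt=\langle\rho,\lambda(A+\lambda)^{-1}1\rangle\le1.$$

Pairing $\tilde p_{\eta y}$ with $\lambda\chi_b(\lambda)$, we find for $|y|\le M$

$$\bar f_b(te^{i\eta y})=e^{y^2/2}\varphi_{b,t}(y)+\varepsilon_b(t,y),\qquad \sum_b|\varepsilon_b|\le C_M\Lambda^{-1/6}\big(1+\bar f(t)\big).\tag{15}$$

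By Eq. (11), $\varphi_{b,t}$ is the Fourier transform of a positive measure of mass $\bar f_b(t)$. To check the error bound, note that $\chi_b(\lambda)\ge0$ and $\sum_b\chi_b(\lambda)\le1$. The Cauchy–Schwarz inequality and Eq. (12) then bound $\sum_b|\varepsilon_b|$ by $(\bar f+\lambda/\Lambda)^{1/2}(C_M\lambda/\Lambda)^{1/2}$.

Let $I\subset(0,\infty)$ be a compact interval. By Eq. (15) with $M=1$, the area integral of $\sum_b|\bar f_b|$ over $\{te^{i\theta}:t\in I,\ |\theta|\le\eta\}$ is at most $C_I\eta$. We use this on a slightly larger interval, apply the area form of Cauchy's estimate on discs of radius $\eta t/2$, and integrate over their centres $t\in I$. The result is

$$\sum_b\int_I|\bar f_b'|\,dt\le C_I\eta^{-1},\qquad \sum_b\int_I|\bar f_b''|\,dt\le C_I\eta^{-2}.\tag{16}$$

Since $f_b=\bar f_b-\bar f_b'/\lambda$, this proves Eq. (10). It also gives $\sum_b\int_I|f_b-\bar f_b|\le C_I\Lambda^{-1/6}$, so it suffices to prove Eq. (9) for $\bar f_b$.

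We do so in logarithmic time. Put $F_b(x)=\bar f_b(e^x)$, $F=\sum_bF_b$, and

$$\tilde F_b(x)=\int_{-M}^MF_b(x+i\eta y)\,g_1(y)\Big(1-\frac{|y|}M\Big)dy,\qquad M\ge2.$$

The factor $g_1$ cancels $e^{y^2/2}$ in Eq. (15), and the triangular window has a nonnegative Fourier transform. Hence there are functions $F_b^+\ge0$ such that

$$\sum_b|\tilde F_b-F_b^+|\le C_M\Lambda^{-1/6}(1+F),\qquad \sum_b|\tilde F_b|\le C_M(1+F).\tag{17}$$

On the other hand, shifting the contour of the convolution by $i\eta y$ and then integrating over $y$ gives the exact identity

$$(g_{\eta^2}*\tilde F_b)(x)=\int F_b(x-\eta\xi)\,\Delta_M(\xi)\,d\xi,\qquad \Delta_M(\xi)=e^{-\xi^2/2}\,\frac{1-\cos M\xi}{\pi M\xi^2}.\tag{18}$$

This damped Fejér kernel satisfies $\int\Delta_M=1-O(1/M)$ and $\int|\xi|e^{|\xi|}\Delta_M=O(\ln M/M)$.

Let $\Psi(x)=e^x\psi(e^x)$. We need two bounds:

$$\sum_b\int\Psi(x)\,|F_b(x-\eta\xi)-F_b(x)|\,dx\le C_\psi|\xi|e^{|\xi|},$$

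$$\int g_{\eta^2}(x-x')\,|\Psi(x)-\Psi(x')|\,dx\le C_\psi\,\eta\,e^{-|x'|}.$$

The first follows from Eq. (16) when $|\xi|\le1$, and from $\int e^xF\,dx\le1$ otherwise. The second follows from $|\Psi'(x)|\le C_\psi e^{-|x|}$.

The first bound and Eq. (18) compare $\Psi F_b$ with $\Psi\,(g_{\eta^2}*\tilde F_b)$. The second bound and Eq. (17) allow us to move $\Psi$ inside the convolution and then to replace $\tilde F_b$ by $F_b^+$. Altogether,

$$\sum_b\big\|\Psi F_b-g_{\eta^2}*(\Psi F_b^+)\big\|\le C_\psi\frac{\ln M}M+C_{\psi,M}\Lambda^{-1/6}.$$

The map $t=e^x$ preserves total variation and sends $\Psi F_b\,dx$ to $\psi\bar f_b\,dt$. It sends the Gaussian centred at $\ln\tau$ to the law of $\tau e^{\eta Z}$. The distance of this law from $g_{2\tau^2/\Lambda}(\cdot-\tau)$ is independent of $\tau$, and tends to zero by Scheffé's lemma. We take $\mu_b$ to be the image of $\Psi F_b^+dx$. Letting first $R\to\infty$ and then $M\to\infty$ completes the proof of Eq. (9).

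The upper bound in Eq. (5) now follows by sorting the delays according to their length. Fix a large $N$. Choose a smooth partition of unity $\psi_0+\psi+\psi_\infty=1$, with supports in $[0,2/N]$, $[1/N,2N]$ and $[N,\infty)$, and with $|\psi_\infty'|\le2/N$. Below, these functions are evaluated at $t/S$. For short delays, Eq. (3) gives

$$\sum_b\|\mathcal K(\psi_0f_b)\|\le\sum_b\|\psi_0f_b\|+CN^{-1/4}S^{1/4}.\tag{19}$$

For intermediate delays, we hold $\kappa_t$ at its endpoint values outside $[0,2NS]$ in Eq. (4). This leaves $\mathcal K(\psi f_b)$ unchanged and defines an operator on $L^1(\mathbb R)$ of norm at most $C(NS)^{1/4}$. Let $\tau\le2NS$ and $\sigma^2=2\tau^2/\Lambda$, so that $\sigma\le CN\Lambda^{-1/6}$. By the last bound in Eq. (3), the image of $g_{\sigma^2}(\cdot-\tau)$ has norm at most

$$\|g_{\sigma^2}*\kappa^\gamma_\tau\|+\sigma=\Phi(\nu,\tau)+\sigma.$$

Apply Eq. (9) with $t_0=S$. Since the measures $\mu_b$ are positive, their total mass is $\sum_b\|\psi f_b\|+o(1)$. Consequently

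$$\sum_b\|\mathcal K(\psi f_b)\|\le\Phi(\nu)\sum_b\|\psi f_b\|+o(S^{1/4}).\tag{20}$$

For long delays, put $f=\psi_\infty f_b$. Equation (2) implies $1=W(1-\gamma W+\gamma Y)$, and therefore

$$\hat f(Y)=(1-\gamma W)\,W\hat f(Y)+\gamma\,W\widehat{f'}(Y).$$

Here $W$ is the transform of a probability density, and $We^{-tY}$ is the transform of a shifted and rescaled copy of $k_t$. Hence $\|\mathcal Kf\|\le C\int t^{-1/4}(|f|+\gamma|f'|)\,dt$. Summing Eq. (10) over dyadic intervals, and using $S\ge1$ and $\sqrt\nu\le S^{3/2}$, we obtain

$$\sum_b\|\mathcal K(\psi_\infty f_b)\|\le C(NS)^{-1/4}\Big(1+\frac{\sqrt\nu}{NS}\Big)\le CN^{-1/4}S^{1/4}.\tag{21}$$

Recall that $\Phi\ge1$ and $S^{1/4}\le C\Phi(\nu)$. Adding Eqs. (19)–(21) gives $G\le(1+CN^{-1/4}+o(1))\Phi(\nu)$, with $C$ independent of $N$. Since $N$ is arbitrary, the upper bound follows.

The matching lower bound comes from a boundary-value problem for a tapered dendrite. Fix $Q>1$. Join $n$ cylinders of equal electrotonic length $l$ in a chain, with $r^{3/2}$ proportional to $1,Q,\dots,Q^{n-1}$. The thin end is sealed, the thick end is driven, and the patch is the thinnest cylinder. Take the largest $n$ with $(Q^n-1)/(Q-1)\le R$, so that $n\sim\Lambda/\ln Q$. Error terms in this construction may depend on $Q$.

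With $z=l^2Y$, the transformed voltages at the joints obey

$$V_1=V_0\cosh\sqrt z,\qquad QV_{j+1}+V_{j-1}=(1+Q)\,V_j\cosh\sqrt z.$$

The characteristic roots are $e^\phi$ and $e^{-\phi}/Q$, where

$$\cosh\phi+q\sinh\phi=\cosh\sqrt z,\qquad q=\frac{Q-1}{Q+1},\qquad \phi=\frac z{2q}-\frac{3-q^2}{24q^3}z^2+O(z^3).$$

The coefficients of the two modes in $V_j/V_0$ are $1+O(z)$ and $O(z)$. The mean voltage on the patch is $V_0\sinh\sqrt z/\sqrt z$. Thus the delay density $f$ satisfies

$$\hat f(Y)=e^{-n\phi}\,(1+O(z))$$

for small complex $z$, uniformly in $n$. Define

$$\tau=\frac{nl^2}{2q},\qquad \sigma^2=\frac{(3-q^2)\tau^2}{3qn}\sim\frac{2\tau^2}{\epsilon_Q\Lambda},\qquad \epsilon_Q=\frac{6q}{(3-q^2)\ln Q}.$$

The law of $(t-\tau)/\sigma$ under $f$ is independent of $l$. By the expansion above, its transform converges locally uniformly in the complex plane to that of a standard normal variable. Hence the law converges weakly, and its second moment tends to one.

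We can realize any $\tau\le CS$ by the choice of $l$, and then $\sigma=o(1)$. Equation (3) gives $\|\mathcal Kf\|\ge\|f*\kappa_\tau^\gamma\|-O(\sigma)$. Fix $0<\epsilon<\min(1,\epsilon_Q)$, and convolve $f$ with the Gaussian of variance $2\tau^2/(\epsilon\Lambda)-\sigma^2$. This cannot increase $\|f*\kappa_\tau^\gamma\|$. It also turns weak convergence into $L^1$ convergence, so the smoothed density is within $o(1)$ of $g_{2\tau^2/(\epsilon\Lambda)}(\cdot-\tau)$. Optimizing over $\tau$, we get

$$G(\gamma,R)\ge\sup_l\|\mathcal Kf\|\ge\Phi(\epsilon\nu)-o(S^{1/4}).\tag{22}$$

Since $\epsilon_Q\to1$ as $Q\to1$, Eq. (8) completes the proof of Eq. (5).

Ordinary branching does almost as well as this gradual taper. A symmetric binary tree of identical cylinders, with the same signal applied at every tip, is equivalent to the chain with $Q=2$. Here $\epsilon_2=9/(13\ln2)$ and $\epsilon_2^{1/12}>0.9998$. For fixed $\gamma$ and suitably chosen segment lengths, such trees asymptotically reach more than $99.98\%$ of the largest possible gain.

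The result can also be stated without choosing a patch. Let $\mathcal M(V_*)$ be the supremum, over networks, admissible inputs and times, of the fraction of membrane on which $V>V_*$. In classical cable theory this fraction is zero for $V_*\ge1$. *For Eq. (1) with fixed $0<\gamma\le1$,*

$$\mathcal M(V_*)=\exp\Big[-(1+o(1))\,\gamma^{-2}\,(V_*/c_*)^{12}\Big],\qquad V_*\to\infty.\tag{23}$$

For the upper bound, take $\{V>V_*\}$ as the patch in Eqs. (5) and (6). For the lower bound, fix $0<\epsilon<1$ and choose $R$ with $c_*(\gamma^2\ln R)^{1/12}=(1+2\epsilon)V_*$. For large $V_*$, some patch of area at least $1/R$ then has mean voltage above $(1+\epsilon)V_*$. If $V>V_*$ on a fraction $x$ of this patch, then

$$\epsilon V_*\le x\,G(\gamma,R/x)\le Cx\left(V_*+|\ln x|^{1/12}\right).$$

Hence $x\ge\epsilon/C$ for large $V_*$, so $\mathcal M(V_*)\ge\epsilon/(CR)$. Letting $\epsilon\to0$ gives Eq. (23).

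In summary, we have found the sharp asymptotic replacement for the maximum principle in dendrites with relaxing excess charge. For every $0<\gamma\le1$, some passive tree amplifies a suitable waveform by any prescribed factor. Equation (1) is therefore not a small perturbation of classical cable theory uniformly over morphologies. As $R\to\infty$, the classical bound is recovered, in the sense that $G\to1$, exactly when $\gamma^2\ln R\to0$.

The unbounded gain depends on the absence of an instantaneous leak. Adding a constant $g_L>0$ to $Y$ multiplies $f_b$ by $e^{-g_Lt}$, and Eq. (3) then bounds the gain by $1+Cg_L^{-1/4}$ on every network.

We have not made the error term in Eq. (5) explicit, so the formula is not a numerical bound for a particular neuron. Its leading term does indicate that large gains lie far outside the biological range. For the estimate $\gamma=10^{-3}$ given in [3] and for $R=10^6$, Eq. (6) gives $\Phi<1.003$.

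---

[1] Rall, W. Branching dendritic trees and motoneuron membrane resistivity. *Exp. Neurol.* **1**, 491–527 (1959).

[2] Abbott, L. F., Farhi, E. & Gutmann, S. The path integral for dendritic trees. *Biol. Cybern.* **66**, 49–60 (1991).

[3] Lazarevich, I. A. & Kazantsev, V. B. Dendritic signal transmission induced by intracellular charge inhomogeneities. arXiv:1308.0821 (2013).

[4] Koch, C. Cable theory in neurons with active, linearized membranes. *Biol. Cybern.* **50**, 15–33 (1984).

[5] Coombes, S. et al. Branching dendrites with resonant membrane: a "sum-over-trips" approach. *Biol. Cybern.* **97**, 137–149 (2007).

[6] Henrot, A. & Privat, Y. Shape minimization of dendritic attenuation. arXiv:math/0702017 (2007).

[7] Gingrich, T. R. & Horowitz, J. M. Fundamental bounds on first passage time fluctuations for currents. *Phys. Rev. Lett.* **119**, 170601 (2017).

[8] Pal, A., Reuveni, S. & Rahav, S. Thermodynamic uncertainty relation for first-passage times on Markov chains. arXiv:2103.16578 (2021).

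[9] deLaubenfels, R. Inverses of generators of nonanalytic semigroups. *Studia Math.* **191**(1) (2009).

[10] Gomilko, A. Inverses of semigroup generators: a survey and remarks. *Banach Center Publ.* **112** (2017).

[11] Klauder, J. R., Price, A. C., Darlington, S. & Albersheim, W. J. The theory and design of chirp radars. *Bell Syst. Tech. J.* **39**, 745–808 (1960).

[12] Dechant, A. & Sasa, S.-i. Fluctuation–response inequality out of equilibrium. *Proc. Natl. Acad. Sci. USA* **117**, 6430–6436 (2020).

[13] Hájek, J. A characterization of limiting distributions of regular estimates. *Z. Wahrsch. Verw. Gebiete* **14**, 323–330 (1970).

[14] Carbonaro, A. & Dragičević, O. Functional calculus for generators of symmetric contraction semigroups. *Duke Math. J.* **166**, 937–974 (2017).
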